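# On Heymann's lemma and the single-chain strict-feedback form of hyperbolic distributed-parameter systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Heymann's lemma, state feedback makes every controllable linear ODE controllable from one scalar input. This paper establishes the counterpart for exactly controllable systems on a Hilbert space that have finitely many admissible inputs and generate a group. A necessary and sufficient condition is given under which an admissible feedback makes such a system exactly controllable from a prescribed input direction. Unlike in finite dimensions, the condition can fail for every direction. It always holds for boundary inputs of linear hyperbolic systems in one space dimension with nonvanishing velocities. As a consequence, such a boundary-controlled PDE or PDE-ODE system is exactly controllable if and only if a static state feedback with one new input and a bounded invertible transformation map it into a single transport equation followed by a chain of integrators. Underactuation, in-domain coupling, cycles and incommensurate travel times are all allowed.

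## I. Introduction

The simplest strict-feedback system is a chain of integrators. Every controllable linear ODE $\dot x=Ax+Bu$ can be turned into one, however many inputs it has. Indeed, by Heymann's lemma [2], for every $g$ with $Bg\ne0$ there is a $K$ such that $(A+BK,Bg)$ is controllable, and the single-input controller form does the rest. The hyperbolic analogue of this chain is

$$
\begin{aligned}
&\dot\eta_1=\eta_2,\quad\dots,\quad \dot\eta_{n_0}=w(0,t),\\
&\partial_tw(z,t)=\partial_zw(z,t),\quad z\in(0,L),\qquad w(L,t)=v(t).
\end{aligned}\tag{1}
$$

It has the flat output $y=\eta_1$ (or $y=w(0,\cdot)$ if $n_0=0$), with $v(t)=y^{(n_0)}(t+L)$.

Controller forms built on (1) are known for classes of single-input systems [3], [4]. For several inputs, Gehring [1] links strict-feedback forms to exact controllability and derives such forms when one boundary is fully actuated. Multi-input controller forms are obtained in [5] for fully actuated systems without in-domain coupling, in general with delays or predictions of the input, and in [6] for a Timoshenko beam. This raises the question of whether exact controllability alone yields a strict-feedback form, as controllability does for ODEs.

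The missing ingredient is Heymann's lemma. The closest results known to the author are [7] and [8]. In [7], a dynamic feedback reduces an underactuated hyperbolic system to one input and preserves a pointwise rank condition for stabilizability. The principal part is assumed to be stable, so that only finitely many eigenvalues matter. In [8], a preliminary feedback makes every mode of the linearized Kuramoto–Sivashinsky equation accessible from one input. There, only finitely many eigenvalues are repeated. Exact controllability, in contrast, requires a uniform margin at infinitely many eigenvalues, which may be multiple or arbitrarily close to each other.

This paper determines when Heymann's lemma holds for exactly controllable groups (Theorem 1). No spectral gap or basis of eigenvectors is assumed. It then maps every exactly controllable system of the class (2) below with boundary actuation into (1) (Theorem 2). The feedback is assembled from infinitely many small corrections, each responsible for one frequency band. They are applied in finitely many rounds, a scheme borrowed from Donaldson's work on quantitative transversality [9]. Their interaction is not absolutely summable and is controlled by the sign-balancing theorem of Bárány and Grinberg [10].

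*Structure:* Section II states the results. The reduction to one input is carried out in Section III, and the transformation into (1) in Section IV.

*Notation:* Systems are real and are complexified where needed. The bracket $\langle\cdot,\cdot\rangle$ is the complex bilinear extension of the inner product. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that do not depend on the frequency. Limits as $\operatorname{Re}s\to\pm\infty$ are uniform in $\operatorname{Im}s$. A hat denotes the two-sided Laplace transform.

## II. Problem statement

### A. Hyperbolic systems

Consider

$$
\begin{aligned}
\partial_tx(z,t)&=\Lambda(z)\partial_zx(z,t)+A(z)x(z,t),\qquad z\in(0,1),\\
x_{\rm in}(t)&=Qx_{\rm out}(t)+C\xi(t)+Bu(t),\\
\dot\xi(t)&=F\xi(t)+B_1x_{\rm out}(t)+B_2u(t),
\end{aligned}\tag{2}
$$

with $x=\operatorname{col}(x^-,x^+)\in\mathbb R^n$, $n=n_-+n_+$, $\xi\in\mathbb R^{n_0}$, $n_0\ge0$, and $u\in\mathbb R^m$. The boundary values are

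$$x_{\rm in}=\operatorname{col}(x^-(1),x^+(0)),\qquad x_{\rm out}=\operatorname{col}(x^-(0),x^+(1)).$$

The matrix $A$ is bounded and measurable, and $\Lambda=\operatorname{diag}(\Lambda^-,-\Lambda^+)$ is diagonal with positive velocities $\lambda_i^\pm\in C^1([0,1])$, which may coincide or cross. All other matrices are constant and arbitrary. Hence, (2) covers the plants in [1] as well as networks. Set

$$L_\pm=\sum_{i=1}^{n_\pm}\int_0^1\frac{\mathrm dz}{\lambda_i^\pm(z)},\qquad L=L_-+L_+.\tag{3}$$

The state is $\chi=(x,\xi)\in X=L^2(0,1)^n\times\mathbb R^{n_0}$. Further, let $W=H^1(0,1)^n\times\mathbb R^{n_0}$. It is standard (cf. [11]) that (2) is well posed for $u\in L^2_{\rm loc}$, with $x_{\rm out}\in L^2_{\rm loc}$. If $Q$ is invertible, the time-reversed system is again of type (2), so that the free dynamics is a group.

### B. Admissible feedback

More generally, consider

$$\dot x=\mathcal Ax+\mathcal Bu,\qquad u(t)\in\mathbb R^m,\tag{4}$$

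where $\mathcal A$ generates a strongly continuous semigroup on a Hilbert space $X$ and $\mathcal B$ is an admissible control operator [12]. The system is *exactly controllable* if, in some fixed time, every state is reachable from zero with an $L^2$ input.

Fix $\omega\ge0$ with $\|e^{t\mathcal A}\|\lesssim e^{\omega|t|}$, for all real $t$ in the case of a group. Put

$$a=\omega+1,\qquad R_s=(s-\mathcal A)^{-1},\qquad Z=D(\mathcal A)+R_a\mathcal B\,\mathbb R^m.$$

**Definition 1 (admissible feedback).** A linear map $\mathcal K:Z\to\mathbb R^m$ is *admissible* if its restriction to $D(\mathcal A)$ is an admissible observation operator and $G(s)=\mathcal KR_s\mathcal B\to0$ as $\operatorname{Re}s\to+\infty$. For a group, it is *two-sided* if also $G(s)\to0$ as $\operatorname{Re}s\to-\infty$. The same terms are used for scalar functionals.

For $\operatorname{Re}s\ge a$, and for $|\operatorname{Re}s|\ge a$ in the case of a group, one has [12, Ch. 4]

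$$\|R_s\|\lesssim|\operatorname{Re}s|^{-1},\qquad \|R_s\mathcal B\|+\|\mathcal KR_s\|\lesssim|\operatorname{Re}s|^{-1/2}.\tag{5}$$

The following facts are taken from the feedback theory of regular systems (see [13] and [14, Ch. 7]).

- **(F1)** The law $u=\mathcal Kx+v$ yields a system $(\mathcal A^{\mathcal K},\mathcal B^{\mathcal K})$ of type (4) with the same space $Z$ and the same state trajectories. For $x\in Z$, the identity $\mathcal A^{\mathcal K}x+\mathcal B^{\mathcal K}v=\mathcal Ax+\mathcal B(\mathcal Kx+v)$ holds whenever one side lies in $X$. Moreover, $R_s^{\mathcal K}\mathcal B^{\mathcal K}=R_s\mathcal B(I-G(s))^{-1}$ for large $\operatorname{Re}s$.
- **(F2)** The feedback $-\mathcal K$ is admissible for the closed loop and restores (4). Successive admissible feedbacks add up to an admissible feedback.

By time reversal, two-sided feedbacks preserve the group property and add up to two-sided ones. The size of a feedback is measured on exponential solutions:

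$$\|\mathcal K\|_*=\sup\{|\mathcal Kx|:\ sx=\mathcal Ax+\mathcal Bu\text{ for some }s\in\mathbb C,\ \|x\|^2+|u|^2\le1\}.$$

### C. Main results

**Theorem 1 (Heymann's lemma for groups).** *Let $\mathcal A$ generate a group, let (4) be exactly controllable, and let $g\in\mathbb R^m\setminus\{0\}$. There is an admissible feedback for which $(\mathcal A^{\mathcal K},\mathcal B^{\mathcal K}g)$ is exactly controllable if and only if, for every real sequence $(\nu_j)$,*

$$R_{a+i\nu_j}\mathcal Bg\to0\quad\Longrightarrow\quad R_{a+i\nu_j}\mathcal B\to0.\tag{H}$$

*In that case, $\mathcal K$ can be chosen two-sided, with values in any given complement of $\mathbb Rg$, and with $\|\mathcal K\|_*$ arbitrarily small.*

Condition (H) asks that $g$ excite the system in every frequency band in which some input does. Within a band, $g$ may miss many modes. In finite dimensions, (H) reduces to $\mathcal Bg\ne0$.

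**Remark 1.** Condition (H) can fail for every $g$. On $\ell^2(\mathbb N;\mathbb R^2)$, consider

$$\dot x_j=\begin{bmatrix}0&j^2\\-j^2&0\end{bmatrix}x_j+\begin{bmatrix}0\\1\end{bmatrix}(u_1\cos j+u_2\sin j),\qquad j\ge1.$$

Admissibility and exact controllability follow from Ingham's inequality. For $s=a+ij^2$,

$$\|R_s\mathcal B\|\gtrsim1,\qquad\|R_s\mathcal Bg\|\lesssim|g_1\cos j+g_2\sin j|+1/j.$$

The last expression tends to zero along a subsequence, because the points $(\cos j,\sin j)$ are dense in the circle.

**Theorem 2 (single-chain strict-feedback form).** *Let $g\in\mathbb R^m$ satisfy $Bg\ne0$. The system (2) is exactly controllable if and only if there are a bounded linear map $\mathcal K:W\to\mathbb R^m$ and a bounded invertible linear map $\mathcal T:X\to\mathbb R^{n_0}\times L^2(0,L)$ such that the closed loop with*

$$u=\mathcal K\chi+gv,\qquad v(t)\in\mathbb R,\tag{6}$$

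*is well posed and $(\eta,w)=\mathcal T\chi$ satisfies (1), with $L$ given by (3).*

Well-posedness includes that $u\in L^2_{\rm loc}$ depends continuously on $\chi(0)\in X$ and $v\in L^2_{\rm loc}$. As for boundary traces, $\mathcal K\chi$ is extended to nonsmooth solutions by continuity. Theorem 2 does not assume that (2) generates a group.

## III. Reduction to a single input

First, (H) is shown to be necessary. Sufficiency is then proved by eliminating one input at a time.

### A. Necessity

Exact controllability implies

$$\|R_s\|\lesssim\|R_s\mathcal B\|,\tag{7}$$

as is seen by applying $R_s$ to $x=\int_0^\tau e^{t\mathcal A}\mathcal Bu(t)\,\mathrm dt$ with $\|u\|\lesssim\|x\|$. By the resolvent identity, (H) does not change if $a$ is increased.

**Lemma 1 (invariance).** *Condition (H) is invariant under admissible feedback. It holds if $(\mathcal A,\mathcal Bg)$ is exactly controllable.*

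PROOF. Let $s_j=a+i\nu_j$ with $a$ large, and suppose that $R_{s_j}\mathcal Bg\to0$. For $\sigma>0$,

$$G(s_j)g=G(s_j+\sigma)g+\sigma\mathcal KR_{s_j+\sigma}R_{s_j}\mathcal Bg.$$

Letting first $j\to\infty$ and then $\sigma\to\infty$ gives $G(s_j)g\to0$. Hence, $(I-G(s_j))^{-1}g\to g$, and $R^{\mathcal K}_{s_j}\mathcal B^{\mathcal K}g\to0$ by (F1). The converse follows from (F2). Since $\|R^{\mathcal K}_{s_j}\mathcal B^{\mathcal K}\|\asymp\|R_{s_j}\mathcal B\|$, (H) is invariant.

If $(\mathcal A,\mathcal Bg)$ is exactly controllable, (7) for this pair gives $\|R_{s_j}\|\to0$. The same double limit in

$$R_{s_j}\mathcal B=R_{s_j+\sigma}\mathcal B+\sigma R_{s_j}R_{s_j+\sigma}\mathcal B,$$

together with (5), yields $R_{s_j}\mathcal B\to0$. □

This proves necessity in Theorem 1. For the rest of Section III, $\mathcal A$ generates a group.

### B. Controllability margin

The next lemma is a Hautus test in the sense of [15] and serves only as a tool. See [16] for unitary groups and [17] for groups under growth restrictions. The proof uses the time cutoff argument found in [16], with a slowly varying weight.

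**Lemma 2 (Hautus test).** *The system (4) is exactly controllable if and only if*

$$sx-\mathcal Ax-\mathcal Bu=f\tag{8}$$

*has a solution with $\|(x,u)\|\lesssim\|f\|$ for every $f\in X$, uniformly for $s$ in each vertical strip. One may then take $(x,u)=Y(s)f$ with an entire operator function $Y$ that is bounded on vertical strips.*

PROOF. If (4) is exactly controllable, steer $f$ to zero by a control that depends boundedly and linearly on $f$. The Laplace transform of this trajectory defines $Y(s)f$.

Conversely, duality turns the solvability of (8) into

$$\|\zeta\|\lesssim\|(s-\mathcal A^*)\zeta\|+|\mathcal B^*\zeta|,\qquad\zeta\in D(\mathcal A^*),\ |\operatorname{Re}s|\le a.$$

Let $\zeta(t)=e^{t\mathcal A^*}\zeta_0$ with $\zeta_0\in D(\mathcal A^*)$. For $\psi\in C_c^1(\mathbb R)$ and real $|\sigma|\le a$, Plancherel's theorem gives

$$\int e^{2\sigma t}\|\psi\zeta\|^2\,\mathrm dt\lesssim\int e^{2\sigma t}\big(\|\dot\psi\zeta\|^2+|\psi\mathcal B^*\zeta|^2\big)\,\mathrm dt.$$

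The function $\phi(t)=-a\sqrt{\ell^4+t^2}$ differs by at most $a/2$ from its tangent at $t_0$ for $|t-t_0|\le\ell$. Take $\sigma=\dot\phi(t_0)$ and $\psi=\psi_0((t-t_0)/\ell)$, with a fixed $\psi_0\ne0$ supported in $[-1,1]$. Integration over $t_0$ yields

$$\int e^{2\phi}\|\zeta\|^2\,\mathrm dt\lesssim\int e^{2\phi}\big(\ell^{-2}\|\zeta\|^2+|\mathcal B^*\zeta|^2\big)\,\mathrm dt,$$

uniformly in $\ell$. All integrals are finite, since $a>\omega$.

Fix $\ell$ so large that the first term on the right is absorbed. The left side dominates $\|\zeta_0\|^2$. By admissibility, the range $|t|>\tau$ contributes $O(e^{-2\tau})\|\zeta_0\|^2$ to the right side. Thus, $\|\zeta_0\|^2\lesssim\int_{-\tau}^\tau|\mathcal B^*\zeta|^2\,\mathrm dt$ for large $\tau$. After a time shift, this is the observability inequality dual to exact controllability. □

Write $\mathcal B=[b_1,\dots,b_m]$. The following situation is considered up to and including Lemma 5.

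**Assumption 1.** For some $q$ with $2\le q\le m$, the pair $(\mathcal A,[b_1,\dots,b_q])$ is exactly controllable, and (H) holds for $g=e_1$.

Identify $\mathbb C^q$ with the first $q$ input coordinates, and define

$$E_s=\{(x,u)\in X\times\mathbb C^q:\ sx=\mathcal Ax+\mathcal Bu\}.$$

With $Y$ belonging to these $q$ inputs, set, for $|\operatorname{Re}s|\le5a$,

$$\Pi(s)(x,u)=(\tilde x,u)-6a\,Y(s)(x-\tilde x),\qquad\tilde x=R_{s+6a}(6a\,x+\mathcal Bu).$$

Since $s\tilde x-\mathcal A\tilde x-\mathcal Bu=6a(x-\tilde x)$, the operator $\Pi(s)$ maps $X\times\mathbb C^q$ into $E_s$. It is the identity on $E_s$, where $\tilde x=x$. Hence, $\Pi$ is a bounded holomorphic family of projections, and its rank is constant. As $E_s\cong\mathbb C^q$ for $|\operatorname{Re}s|\ge a$,

$$\dim E_s=q\qquad\text{for all }s\in\mathbb C.\tag{9}$$

This argument only uses exact controllability and also applies to $q=1$.

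For $w=(x,u)$ and a functional $k$, write $kw=kx$ and $u_q(w)=u_q$. If $k$ is admissible, $k\Pi(s)$ is holomorphic, again because $x=\tilde x$ on $E_s$. Define the *margin*

$$d(s,k)=\max\{|u_q(w)-kw|:\ w\in E_s,\ \|w\|=1\}.$$

For $|\operatorname{Re}s|\le5a$, it is comparable to the continuous function $\|(u_q-k)\Pi(s)\|$. Moreover,

$$|d(s,k)-d(s,k')|\le\|k-k'\|_*.\tag{10}$$

The goal is to find $k$ with $\inf_sd(s,k)>0$.

### C. Superposition of elementary feedbacks

For $\nu\in\mathbb R$ and complex $f\in X$, let

$$k_{\nu,f}\,x=\langle R_{a+i\nu}^2x,f\rangle.$$

This functional is bounded on $X$, with $\|k_{\nu,f}\|_*\lesssim\|f\|$. Its complex conjugate is $k_{-\nu,\bar f}$.

**Lemma 3 (choice of signs).** *Let $\nu_j=\nu_0+j\Omega$, $j\ge0$, with $\Omega\ge1$, and let $\|f_j\|\le\delta$. There are signs $\epsilon_j=\pm1$ such that $k=\sum_j\epsilon_jk_{\nu_j,f_j}$ converges on $Z$ to a two-sided admissible functional with $\|k\|_*\lesssim\delta$.*

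*Moreover, let $sx=\mathcal Ax+\mathcal Bu$ with $u\in\mathbb C^m$, and let $J$ be a set of consecutive indices. If the convex hull of $\{a+i\nu_j:j\in J\}$ has distance at least $\ell\ge1$ from $s$, then*

$$\Big|\sum_{j\in J}\epsilon_jk_{\nu_j,f_j}x\Big|\lesssim\frac\delta\ell\,\|(x,u)\|.\tag{11}$$

*The constants do not depend on $\nu_0$, $\Omega$, $\delta$ or the $f_j$.*

PROOF. Put $\lambda_j=a+i\nu_j$. The equation for $x$ gives $(s-\lambda_j)R_{\lambda_j}x=R_{\lambda_j}\mathcal Bu-x$. Using this twice,

$$R_{\lambda_j}^2x=\frac{R_{\lambda_j}^2\mathcal Bu}{s-\lambda_j}+\frac{x-R_{\lambda_j}\mathcal Bu}{(s-\lambda_j)^2}.\tag{12}$$

The rows $c_j:u\mapsto\langle R_{\lambda_j}^2\mathcal Bu,f_j\rangle$ are vectors in $\mathbb R^{2m}$ with $|c_j|\lesssim\delta$, and they do not depend on $s$. By [10], every sequence in the unit ball of $\mathbb R^N$ admits signs for which all partial sums have norm at most $2N$. Thus, the signs can be chosen such that all partial sums of $\sum\epsilon_jc_j$ are $O(\delta)$.

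On the convex hull in question, $|s-a-i\nu|\ge\max(\ell,|\operatorname{Im}s-\nu|)$. Therefore, the supremum and the total variation of $\nu\mapsto(s-a-i\nu)^{-1}$ are $O(1/\ell)$, and so is $\sum_{j\in J}|s-\lambda_j|^{-2}$. Summation by parts for the first term in (12) and absolute summation for the second prove (11).

This also proves convergence of the series on all exponential solutions, in particular on $R_a\mathcal B\mathbb C^m$. At most two indices satisfy $|\nu_j-\operatorname{Im}s|<1$, so $\|k\|_*\lesssim\delta$. Taking $\ell=|\operatorname{Re}s-a|$ shows that $kR_s\mathcal B\to0$ as $\operatorname{Re}s\to\pm\infty$.

It remains to consider $D(\mathcal A)$. For $x\in X$, let $h(t)=e^{-(a-1/2)t}e^{t\mathcal A}x$ for $t\ge0$ and $h(t)=0$ otherwise. For $t\ge0$,

$$e^{-(a-1/2)t}\,k_{\nu_j,f_j}e^{t\mathcal A}x=\int_0^\infty\theta e^{-(1/2+i\nu_j)\theta}\langle h(t+\theta),f_j\rangle\,\mathrm d\theta.$$

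The right side, as a function on $\mathbb R$, has the Fourier transform $\langle\hat h(i\nu),f_j\rangle(\tfrac12+i\nu_j-i\nu)^{-2}$. The sum of the moduli over $j$ is $\lesssim\delta\|\hat h(i\nu)\|$. Hence, the weighted outputs of the partial sums converge in $L^2$ and have norm $\lesssim\delta\|x\|$. Taking Laplace transforms gives convergence of the series at $R_ax$ and boundedness of $kR_a$. Admissibility follows from Fatou's lemma. □

### D. Local correction

The next lemma creates a margin near one point. It is essential that this margin is linear in the size of the correction and that it holds for both signs.

**Lemma 4 (local margin).** *There are $r\in(0,1/4]$ and $\varepsilon,\kappa>0$ such that the following holds for every $p$ with $|\operatorname{Re}p|\le a$ and every admissible functional $k$ with $\|k\|_*\le\varepsilon$. Let $\nu=\operatorname{Im}p$.*

*(a) For each $\delta\in(0,\varepsilon]$, there is an $f$ with $\|f\|\le\delta$ such that $d(s,k\pm k_{\nu,f})\ge\kappa\delta$ for $|s-p|\le r$ and both signs.*

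*(b) There are arbitrarily small real $f\in X$ such that $d(s,k+\langle\cdot,f\rangle)>0$ for $|s-p|\le r$.*

PROOF. All constants below are independent of $p$, $k$ and $\delta$. Let $\lambda=a+i\nu$, and let $\mu>0$ be a small constant that is fixed in Step 1. If $d(p,0)\ge\mu$, then $f=0$ works for small $r,\varepsilon,\kappa$, by (10) and the uniform Lipschitz continuity of $\Pi$. Thus, assume $d(p,0)<\mu$.

*Step 1: the feedback can act in two independent directions.* On $E_p$,

$$x=(\lambda-p)R_\lambda x+R_\lambda\mathcal Bu,\qquad|\lambda-p|\le2a.\tag{13}$$

By (9), $E_p$ contains a unit vector with $u_1=\dots=u_{q-1}=0$. It satisfies $|u|<\mu$. For small $\mu$, (13) then gives $\|R_\lambda\|\ge1/(4a)$. By (7) and (H),

$$\|R_\lambda b_1\|\ge c_0,\tag{14}$$

with $c_0>0$ independent of $\mu$.

Suppose that the second largest singular value of the map $E_p\ni(x,u)\mapsto x$ is below $\mu$. Then $\|x\|<\mu$ on the unit sphere of a subspace of dimension $q-1$. This sphere contains a vector with $u_2=\dots=u_{q-1}=0$. As $|u_q|<\mu$, it has $|u_1|\ge1/2$, and (13) gives $\|R_\lambda b_1\|\lesssim\mu$. Fix $\mu$ so small that this contradicts (14). Consequently, $\|x\|\ge\mu\|(x,u)\|$ on a two-dimensional subspace of $E_p$.

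For $\sigma\ge4a$, iterating $x=\sigma R_{p+\sigma}x+R_{p+\sigma}\mathcal Bu$ once and using (5) and the resolvent identity gives

$$\|x\|\lesssim\sigma^2\|R_\lambda^2x\|+\sigma^{-1/2}|u|.$$

With $\sigma$ large and fixed, it follows that $\|R_\lambda^2x\|\gtrsim\|(x,u)\|$ on that subspace. Hence, there are uniformly bounded $w_1^0,w_2^0\in E_p$ and $f_1,f_2\in X$ such that the matrix $[k_{\nu,f_j}w_i^0]_{ij}$ is the identity.

*Step 2: holomorphic coordinates.* Choose $\theta,r>0$ such that the matrix

$$S(s)=[k_{\nu,f_j}\Pi(s)\tilde w_i]_{ij}$$

is within $1/2$ of the identity whenever $|s-p|\le4r$ and $\|\tilde w_i-w_i^0\|\le\theta$.

The function $u_q\Pi(s)$ is bounded on $|s-p|\le4a$. At $s=\lambda$, its norm is $\gtrsim1$, because $(R_\lambda b_q,e_q)\in E_\lambda$. By the three-circles theorem, there are a point $s_0$ with $|s_0-p|\le r$ and a unit vector $w$ such that $|u_q(\Pi(s_0)w)|\gtrsim1$. One of the choices $\tilde w_1=w_1^0$ and $\tilde w_1=w_1^0+\theta w$ therefore gives $|u_q(\Pi(s_0)\tilde w_1)|\gtrsim1$.

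Put $\tilde w_2=w_2^0$ and $w_i(s)=\sum_l[S(s)^{-1}]_{il}\Pi(s)\tilde w_l$. These functions are bounded and holomorphic, with values in $E_s$. After exchanging the indices 1 and 2 if necessary,

$$[k_{\nu,f_j}w_i(s)]_{ij}=I_2,\qquad\max_{|s-p|\le r}|u_q(w_1(s))|\gtrsim1.\tag{15}$$

By Montel's theorem, the functions $u_q(w_1(p+\cdot))$ belong to a compact family of holomorphic functions on the open disc of radius $4r$ that does not contain zero. Thus, there is a disc $\mathbb D$ centered at $p$, with radius in $[2r,3r]$, such that $|u_q(w_1)|\gtrsim1$ on $\partial\mathbb D$ and the number $N$ of zeros of $u_q(w_1)$ in $\mathbb D$ is uniformly bounded.

*Step 3: a resultant.* Let $h_i(s,k)=u_q(w_i(s))-kw_i(s)$. If $\|k\|_*$ is below a uniform threshold, Rouché's theorem shows that $h_1(\cdot,k)$ has $N$ zeros $s_1,\dots,s_N$ in $\mathbb D$, counted with multiplicity. Define

$$P(k)=\prod_{l=1}^Nh_2(s_l,k).$$

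This quantity is uniformly bounded. By the argument principle, it is holomorphic along finite-dimensional affine families of functionals. It vanishes exactly when $h=(h_1,h_2)$ has a zero in $\mathbb D$.

For $t\in\mathbb C^2$, equipped with the maximum norm, let $k_t=k_{\nu,\,t_1f_1+t_2f_2}$. By (15),

$$h(s,k\pm k_t)=h(s,k)\mp t.\tag{16}$$

For small $\varepsilon$, the function $\Psi(t)=P(k+k_t)P(k-k_t)$ is holomorphic near a polydisc $|t|\le\rho_0$ of uniform radius. By (16), $\Psi(0,t_2)$ is a polynomial of degree $2N$ with leading coefficient $\pm1$.

Let $M(\rho)=\max_{|t|\le\rho}|\Psi(t)|$. Then $M(\rho_0)\lesssim1$, and Cauchy's inequality gives $M(\rho_0/2)\ge(\rho_0/2)^{2N}\gtrsim1$. As $\log M$ is convex in $\log\rho$,

$$\frac{M(2\rho)}{M(\rho)}\le\frac{M(\rho_0)}{M(\rho_0/2)}\lesssim1,\qquad0<\rho\le\rho_0/2.$$

Choose $t$ with $|t|\le\rho$ and $|\Psi(t)|=M(\rho)$. The gradient of $\Psi$ is $\lesssim M(\rho)/\rho$ on the polydisc of radius $3\rho/2$. Hence, $\Psi$ has no zero within distance $c\rho$ of $t$, with a uniform $c\in(0,1/2)$.

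If $|h(s,k)\mp t|<c\rho$ for some $s\in\mathbb D$, then $t'=\pm h(s,k)$ would be such a zero, by (16). Therefore, $|h(s,k\pm k_t)|\ge c\rho$ on $\mathbb D$. Since the $w_i$ and $f_i$ are bounded, (a) follows with $\rho$ a small fixed multiple of $\delta$.

For (b), write $k_{\nu,f_2}=\langle\cdot,f'+if''\rangle$ with real $f',f''$. The holomorphic function $t\mapsto P(k+\langle\cdot,t_1f'+t_2f''\rangle)$ restricts to a nonzero polynomial on the line $t_2=it_1$. It is thus nonzero at some arbitrarily small $t\in\mathbb R^2$. □

### E. Elimination of one input

**Lemma 5 (elimination).** *Under Assumption 1, there is a real two-sided admissible functional $k$, with $\|k\|_*$ arbitrarily small, such that the closed loop with $\mathcal K=e_qk$ is exactly controllable from its first $q-1$ inputs.*

PROOF. Let $\Omega\ge2$ be a constant to be fixed. Cover the rectangle $|\operatorname{Re}s|\le a$, $\Omega\le\operatorname{Im}s\le2\Omega$ by finitely many discs of radius $r$, with centers $p_1,\dots,p_{l_0}$ in the rectangle. The discs centered at $p_l+ij\Omega$, $j\ge0$, form the $l$-th family.

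Starting from $k^0=0$, treat one family per round. In round $l$, apply Lemma 4(a) to $k^{l-1}$ at each center $p_l+ij\Omega$, with a common value $\delta_l$. This gives vectors $f_j$. With $\nu_j=\operatorname{Im}p_l+j\Omega$ and the signs from Lemma 3, define the real functional

$$k^l=k^{l-1}+\sum_{j\ge0}\epsilon_j\big(k_{\nu_j,f_j}+k_{-\nu_j,\bar f_j}\big).$$

It is two-sided, and $\|k^l-k^{l-1}\|_*\le c_1\delta_l$.

On the $j$-th disc, the term $\epsilon_jk_{\nu_j,f_j}$ alone produces the margin $\kappa\delta_l$, whatever its sign. The other terms fall into three groups: smaller indices, larger indices and conjugates. By (11), together they change the margin by at most $c_2\delta_l/(\Omega-1)$. The constants $c_1,c_2,\kappa$ do not depend on $\Omega$ or $l$. Fix $\Omega$ such that $c_2/(\Omega-1)\le\kappa/2$. Then $d(s,k^l)\ge\kappa\delta_l/2$ on the $l$-th family.

Choose $\delta_{l+1}=\delta_l\min\{1/2,\kappa/(8c_1)\}$ with $\delta_1$ small. Then $\|k^l\|_*\le2c_1\delta_1<\varepsilon$ in every round, so that Lemma 4 remains applicable. By (10), the rounds after the $l$-th change the margin by at most $2c_1\delta_{l+1}\le\kappa\delta_l/4$. After the last round, the margin is therefore at least $\kappa\delta_{l_0}/4$ for $|\operatorname{Re}s|\le a$, $\operatorname{Im}s\ge\Omega$. By conjugation, the same holds for $\operatorname{Im}s\le-\Omega$.

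The remaining rectangle is covered by finitely many discs. Apply Lemma 4(b) to them one after the other, each time with $f$ so small that the lower bounds already obtained stay positive. Call the result $k$. For $|\operatorname{Re}s|\ge a$, the bounded vector $(R_sb_q,e_q)\in E_s$ gives $d(s,0)\gtrsim1$. Hence, if $\|k\|_*$ is small,

$$\inf_{s\in\mathbb C}d(s,k)>0.\tag{17}$$

Finally, let $s$ range over a vertical strip, and let $(x,u)=Y(s)f$. Writing $x=R_{s+\sigma}(\sigma x+\mathcal Bu+f)$ with a large fixed $\sigma$ shows that $|u_q-kx|\lesssim\|f\|$. By (17), subtracting an element of $E_s$ of norm $\lesssim\|f\|$ yields a solution of (8) with $u_q=kx$. By (F1), it solves (8) for the closed loop and uses only the first $q-1$ inputs. As the closed loop generates a group, Lemma 2 applies. □

PROOF OF THEOREM 1. Necessity follows from Lemma 1. For sufficiency, choose input coordinates such that $g=e_1$ and $e_2,\dots,e_m$ span the given complement. Apply Lemma 5 for $q=m,m-1,\dots,2$. Each step preserves the group property and, by Lemma 1, condition (H). By (F2), the feedbacks add up to a two-sided admissible one.

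If $\|\mathcal K\|_*\le1/2$, the map $(x,u)\mapsto(x,u-\mathcal Kx)$ shows that the norms $\|\cdot\|_*$ of the open and the closed loop are equivalent. Thus, the sum can be made arbitrarily small. □

## IV. Transformation into strict-feedback form

Let (2) be exactly controllable, and choose input coordinates such that $g=e_1$. Three feedbacks are used. The first makes the system time-reversible, the second is that of Theorem 1, and the third produces (1).

### A. Preliminary feedbacks

**Lemma 6 (boundary rank).** *The matrix $[Q,B]$ has rank $n$.*

PROOF. Suppose that $\gamma^T[Q,B]=0$ with $\gamma\ne0$. Then $\gamma^Tx_{\rm in}=\gamma^TC\xi$. Let $z_i(\theta)$ be the position of the $i$-th characteristic at time $\theta$ after it has entered the domain. For a solution starting from zero, a controllability time $\tau$ and small $\theta$,

$$x_i(z_i(\theta),\tau)=x_{{\rm in},i}(\tau-\theta)+\int_0^\theta(Ax)_i\big(z_i(\theta-\vartheta),\tau-\vartheta\big)\,\mathrm d\vartheta.$$

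Since $\sup_{t\le\tau}\|\chi(t)\|\lesssim\|u\|_{L^2}$, Minkowski's inequality gives

$$\Big\|\sum_i\gamma_ix_i(z_i(\cdot),\tau)\Big\|_{L^2(0,\epsilon)}\lesssim\sqrt\epsilon\,\|u\|_{L^2}.$$

For every small $\epsilon$, there is a final state of norm one for which the left side is $\gtrsim1$. By exact controllability, it is reached with $\|u\|_{L^2}\lesssim1$. This is a contradiction as $\epsilon\to0$. □

By Lemma 6, $Q+BK_0$ is invertible for some real $K_0$. The feedback $u=K_0x_{\rm out}+\bar u$ preserves the form (2), the matrix $B$ and exact controllability. Hence, $Q$ may be assumed invertible, so that (2) generates a group.

Let $\Phi(z,s)$ be the fundamental matrix of

$$\Lambda(z)x'(z)=(sI-A(z))x(z),\qquad\Phi(0,s)=I.\tag{18}$$

On a vertical line, $\Phi$ and $\Phi^{-1}$ are bounded by Gronwall's inequality. Thus, $(x,\xi)=R_s\mathcal Bg$ with $\operatorname{Re}s=a$ satisfies

$$0<|Bg|=|x_{\rm in}-Qx_{\rm out}-C\xi|\lesssim\|R_s\mathcal Bg\|.$$

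Condition (H) therefore holds. Theorem 1 provides two-sided feedbacks $u_j=\mathcal K_j\chi$, $j=2,\dots,m$. They result in an exactly controllable system

$$\dot\chi=\mathcal A_1\chi+bu_1\tag{19}$$

that generates a group. The domain $D(\mathcal A)$ is closed and of finite codimension in $W$, and its graph norm is equivalent to the norm of $W$. Hence, each $\mathcal K_j$ extends to a bounded functional on $W$, and $D(\mathcal A_1)$ has the same properties as $D(\mathcal A)$.

### B. Characteristic function

**Lemma 7 (parametrization).** *There are real entire functions of exponential type, $N(s)\in X$ and $\Delta(s)\in\mathbb C$, without common zeros, such that $(s-\mathcal A_1)N(s)=b\Delta(s)$ and*

$$\frac{\Delta(s)}{s^{n_0}e^{Ls}}\to1\quad(\operatorname{Re}s\to+\infty),\qquad|\Delta(s)|\asymp|s|^{n_0}\quad(\operatorname{Re}s\to-\infty).\tag{20}$$

PROOF. For solutions of (18), write $x_{\rm in}=J_{\rm in}(s)x(0)$ and $x_{\rm out}=J_{\rm out}(s)x(0)$. For fixed real $\mu$, the function

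$$e^{\mu(1-z)}|x^-(z)|^2-e^{\mu z}|x^+(z)|^2$$

is nondecreasing if $\operatorname{Re}s$ is large and nonincreasing if $-\operatorname{Re}s$ is large. Its increment over $[0,1]$ is $|x_{\rm in}|^2-e^\mu|x_{\rm out}|^2$. As $\mu$ is arbitrary,

$$J_{\rm out}J_{\rm in}^{-1}\to0\quad(\operatorname{Re}s\to+\infty),\qquad J_{\rm in}J_{\rm out}^{-1}\to0\quad(\operatorname{Re}s\to-\infty).\tag{21}$$

Next, $\det J_{\rm in}$ is the upper left $n_-\times n_-$ minor of $\Phi(1,s)$. The vector $\zeta$ of all maximal minors of the first $n_-$ columns of $\Phi$ solves

$$\zeta'=(s\Gamma(z)+\tilde A(z))\zeta,\qquad\zeta(0)=e_1.$$

Here, $\tilde A$ is bounded and $\Gamma$ is diagonal, with $\Gamma_{11}=\sum_i1/\lambda_i^-$ and $\Gamma_{jj}\le\Gamma_{11}-c$ for $j>1$ and some $c>0$. By Gronwall's inequality, $\exp(-s\int_0^z\Gamma_{11})\zeta(z)$ is bounded for $\operatorname{Re}s\ge0$. By variation of constants, its components with $j>1$ are $O(1/\operatorname{Re}s)$, and the first one tends to $\exp\int_0^z\tilde A_{11}$. The same argument applies to the last $n_+$ columns. Thus, with constants $\gamma_\pm>0$,

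$$e^{-L_-s}\det J_{\rm in}\to\gamma_+\quad(\operatorname{Re}s\to+\infty),\qquad e^{L_+s}\det J_{\rm out}\to\gamma_-\quad(\operatorname{Re}s\to-\infty).\tag{22}$$

Consider

$$M_0(s)=\begin{bmatrix}J_{\rm in}-QJ_{\rm out}&-C\\-B_1J_{\rm out}&sI-F\end{bmatrix}.$$

Factor $J_{\rm in}$, respectively $J_{\rm out}$, out of the first block column, and $s$ out of the last $n_0$ rows. By (21) and (22), $e^{L_+s}\det M_0(s)$ is asymptotic to $\gamma_+s^{n_0}e^{Ls}$ as $\operatorname{Re}s\to+\infty$ and to $\gamma_-\det(-Q)s^{n_0}$ as $\operatorname{Re}s\to-\infty$.

The exponential solutions of (19) are described by the boundary condition, the ODE and the equations $u_j=\mathcal K_j(\Phi(\cdot,s)x(0),\xi)$, $j\ge2$. These are $n+n_0+m-1$ linear equations for the $n+n_0+m$ unknowns $(x(0),\xi,u)$. Their coefficients are real entire functions of exponential type. By (9) with $q=1$, the solution space is one-dimensional for every $s$. Therefore, the signed maximal minors form a solution that vanishes nowhere.

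Multiply this solution by $e^{L_+s}/\gamma_+$. Denote the corresponding state by $N(s)$ and the $u_1$-component by $\Delta(s)$. If both vanished at some $s$, then so would $u_j=\mathcal K_jN(s)$ and hence the whole solution, which is impossible.

For large $|\operatorname{Re}s|$ and a suitable overall sign, the Schur complement formula gives

$$\Delta(s)=\gamma_+^{-1}e^{L_+s}\det M_0(s)\,\det\big(I-[\mathcal K_iR_sb_j]_{i,j\ge2}\big).$$

The last factor tends to one in both directions, because the feedback is two-sided. This proves (20). □

### C. Strict-feedback form

As in the single-input theory [3], [4], the last feedback replaces $\Delta(s)$ by $s^{n_0}e^{Ls}$. Since (19) contains the nonlocal feedback of Theorem 1, a direct argument is given.

By (20), the function

$$V(s)=\frac{s^{n_0}e^{Ls}}{\Delta(s)}$$

and its reciprocal are bounded on a right half-plane. Hence, $V$ is the transfer function of a causal time-invariant operator $\mathcal V$ with a causal inverse. Both act on $L^2_{\rm loc}$ signals that vanish in the distant past.

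**Lemma 8 (inputs that return to rest).** *Let $u_1\in L^2(\mathbb R)$ have compact support in $(-\infty,0]$. Drive (19) by $u_1$ and (1) by $v=\mathcal Vu_1$, both starting from rest in the distant past. Then $\chi(0)=0$ if and only if the state of (1) is zero at $t=0$. In that case, $v(t)=0$ for $t>0$.*

PROOF. The Paley–Wiener and Phragmén–Lindelöf theorems are used, as well as the fact that an entire quotient of two functions of exponential type is of exponential type (see [18]). Let $\chi_-$ be the part of $\chi$ on $t\le0$. For large $\operatorname{Re}s$,

$$N(s)\frac{\hat u_1(s)}{\Delta(s)}-\hat\chi_-(s)=(s-\mathcal A_1)^{-1}\chi(0).\tag{23}$$

Suppose that $\chi(0)=0$. Since $N$ and $\Delta$ have no common zeros, $\hat y=\hat u_1/\Delta$ is entire and thus of exponential type. By (20), $\hat y$ and $s^{n_0}\hat y$ belong to the Hardy space $H^2$ of a left half-plane. Hence, $\hat y$ is the transform of a function $y\in H^{n_0}(\mathbb R)$ with compact support in $(-\infty,0]$, and $v=y^{(n_0)}(\cdot+L)$. The solution of (1) is $\eta_i=y^{(i-1)}$, $w(z,t)=y^{(n_0)}(t+z)$. It vanishes for $t\ge0$, and so does $v$.

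Conversely, suppose that (1) is at rest at $t=0$. Replace $v$ by $\tilde v=v\mathbf 1_{t\le0}$. The flat output $y\in H^{n_0}(\mathbb R)$ then has compact support in $(-\infty,0]$, and the transform of $\tilde v$ is $s^{n_0}e^{Ls}\hat y$. By (20), $\Delta\hat y$ is the transform of some $\tilde u\in L^2$ with compact support in $(-\infty,0]$, and $\mathcal V\tilde u=\tilde v$. Causality of $\mathcal V^{-1}$ gives $\tilde u=u_1$.

Thus, the left side of (23) is an entire function $\varphi$ of exponential type. By analytic continuation, $(s-\mathcal A_1)\varphi(s)=\chi(0)$ for all $s$. As $\mathcal A_1$ generates a group, $\varphi$ is bounded outside a vertical strip and tends to zero as $|\operatorname{Re}s|\to\infty$. By the Phragmén–Lindelöf theorem, it is also bounded inside the strip. Liouville's theorem gives $\varphi=0$ and hence $\chi(0)=0$. □

PROOF OF THEOREM 2. The chain (1) is exactly controllable in every time $\tau>L$. Indeed, its states at times $0$ and $\tau$ prescribe $y$ on $[0,L]$ and $[\tau,\tau+L]$, and these two pieces can be joined in $H^{n_0}$. Therefore, the existence of $\mathcal K$ and $\mathcal T$ implies that (2) is exactly controllable.

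Conversely, let (2) be exactly controllable. In the setting of Lemma 8, consider the maps that send $u_1$ to $\chi(0)$ and to the state of (1) at $t=0$. They have the same kernel. For large $\tau$, both restrict to bounded surjections on $L^2(-\tau,0)$. Hence, there is a bounded invertible $\mathcal T$ that maps the first state to the second. By causality and time invariance,

$$(\eta(t),w(\cdot,t))=\mathcal T\chi(t)\qquad\text{with }v=\mathcal Vu_1\tag{24}$$

holds for all $t$ along every trajectory that starts from rest.

It remains to realize $v=\mathcal Vu_1$ by a state feedback. Attach the output $(I-\mathcal V)u_1$ to (19). By the last statement of Lemma 8, the contribution of past inputs to this output for $t>0$ depends only on $\chi(0)$. By exact controllability, the dependence is bounded. The result is a well-posed linear system whose transfer function $1-V(s)$ tends to zero as $\operatorname{Re}s\to+\infty$.

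By the representation theorem for regular systems (see [13] and [14, Ch. 5]), the output of such a system is $\mathcal K_1\chi$, with a functional $\mathcal K_1$ that is admissible for (19). As before, it extends boundedly to $W$. Thus, $v=\mathcal Vu_1$ means $u_1=\mathcal K_1\chi+v$, and this loop is well posed by (F1). Every initial state is reachable from rest, so (24) holds for all of its trajectories. Collecting the three feedbacks gives (6) with

$$\mathcal K\chi=K_0x_{\rm out}+\operatorname{col}(\mathcal K_1\chi,\dots,\mathcal K_m\chi).\qquad\square$$

**Remark 2.** Control design for (1) is elementary and carries over to every exactly controllable system (2) with $B\ne0$.

- Such a system is exactly controllable in every time $\tau>L$, and in time $L$ if $n_0=0$.
- If $n_0=0$, the feedback (6) with $v=0$ brings every state to zero at time $L$.
- If $n_0>0$, the predictions $y^{(i)}(t+L)$, $i<n_0$, are bounded functionals of the state (cf. [19]). Feeding them back imposes any linear ODE of order $n_0$ with constant coefficients on $y(t+L)$.

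The time $L$ need not be minimal for the multi-input plant (see [20] for minimal times).

## V. Concluding remarks

For the class (2) with boundary actuation, exact controllability is equivalent to the existence of a single-chain strict-feedback form. The closed loop depends on the plant only through the total travel time $L$ and the ODE dimension $n_0$. The underlying reason is that a boundary input of a hyperbolic system acts in every frequency band. Remark 1 shows that general exactly controllable groups need not have such an input.

The generality has a price. The law (6) uses up $m-1$ inputs, whereas the forms in [1] retain all of them. Moreover, $\mathcal K$ is only shown to be bounded on $W$ and to give a well-posed loop, and $\mathcal T$ to be bounded and invertible on $X$. Whether they can always be written with point values and integral kernels is not settled here. Neither is the extension of Theorem 1 to general semigroups.
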